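# On Which Finite Markets Is Follow-the-Regularized-Leader Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

When exactly one asset pays off in each round, follow-the-regularized-leader (FTRL) with the log barrier is the same algorithm as Cover's universal portfolio. We determine how far this extends. Fix $k$ possible return vectors for $d$ assets, without redundant assets or arbitrage, allow all portfolios that cannot end in debt, and let $T\to\infty$. If the market is a tree of horse races with side information, then log barrier FTRL is a universal portfolio and, with small barrier weights, attains the minimax regret $\frac{d-1}{2}\ln T+O(1)$. On every other market, FTRL with any regularizer fixed in advance, convex or not, has worst-case regret at least $(\frac d2-o(1))\ln T$. For return vectors in convex general position, the best leading constant for FTRL is exactly $\frac{k-1}{2}$. For continuously differentiable regularizers, the same trees decide optimality on the simplex along sequences that stay away from the boundary.

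## 1. Introduction

In online portfolio selection (Cover, 1991), a learner divides its capital over $d\ge2$ assets according to $w_t$, observes a return vector $x_t\in\mathbb R^d_+$, and loses $f_t(w_t)=-\ln(w_t^\top x_t)$. On a domain $\mathcal W$, its regret is $\mathrm{Regret}_T=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T f_t(w)$. A *universal portfolio* plays the mean of $w$ under a prior reweighted by past wealth. On the simplex, the Dirichlet$(\frac12)$ prior guarantees regret $\frac{d-1}{2}\ln T+O(1)$ (Cover and Ordentlich, 1996). FTRL replaces this integration by an optimization:

$$w_{t+1}\in\arg\min_{w\in\mathcal W}\Big\{\sum_{s=1}^t f_s(w)+R(w)\Big\}.\tag{1}$$

Van Erven et al. (2020) asked whether the log barrier $R(w)=-\lambda\sum_i\ln w_i$ of Agarwal and Hazan (2005) gives regret $O(d\log T)$. Zimmert et al. (2022) refuted this with a lower bound $\Omega(2^d\log T\log\log T)$ for large $T$. The optimal order can be recovered with a data-dependent regularizer (Jézéquel et al., 2022), or in expectation for i.i.d. returns (Asadollahi and Ostrovskii, 2027).

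We start from a side remark of Van Erven et al. If the $x_t$ come from a set $\mathcal X$ of size $k$, they bound the regret by $O(k\log T)$. In the source coding case $\mathcal X=\{e_1,\dots,e_d\}$, they note that FTRL is a universal portfolio. The later results do not say what is special about this set.

**Question:** *For which finite sets $\mathcal X$ can FTRL match the universal portfolio, and how much does it lose on the others?*

A *market* is a set $\mathcal X\subset\mathbb R^d_+\setminus\{0\}$ of $k$ pairwise non-proportional *outcomes* that span $\mathbb R^d$ and satisfy $\sum_x q_xx=\mathbf 1$ for some positive numbers $q_x$. These conditions exclude redundant assets and arbitrage. Except in Theorem 3, the domain is

$$\mathcal W=\{w\in\mathbb R^d: w^\top\mathbf 1=1,\ w^\top x\ge0\text{ for all }x\in\mathcal X\}.$$

This is the simplex whenever $\mathcal X$ contains $e_1,\dots,e_d$. In general it permits some short selling.

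A *regularizer* is any $R:\mathcal W\to\mathbb R\cup\{\infty\}$, finite somewhere, for which the minima in (1) are attained. It may depend on $\mathcal X$ and $T$, but not on $t$, and ties are broken arbitrarily. A *barrier* is a regularizer $-\sum_x\lambda_x\ln(w^\top x)$ with $\lambda_x\ge0$, such that every outcome is a nonnegative combination of those with $\lambda_x>0$. If $\mathcal X$ contains the $e_i$, the log barrier is an example.

Consider a binary tree whose leaves are the outcomes and whose inner nodes are of two kinds. A unit stake enters at the root.

- At a *race node* $v$, the learner passes fractions $\theta_v$ and $1-\theta_v$ of the stake to the two children.
- At a *free node*, both children receive the whole stake, as if the branch were announced before betting.

Leaf $x$ pays its stake times fixed odds $o_x>0$. We call $\mathcal X$ a *tree market* if, for some such tree, the achievable payoff vectors are exactly $\{(w^\top x)_{x\in\mathcal X}:w\in\mathcal W\}$.

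Finally, $\mathcal X$ is in *convex general position* if no outcome is a nonnegative combination of the others, and any $d$ of the $k+1$ vectors $\mathbf 1$ and $x\in\mathcal X$ are linearly independent.

All asymptotics are for fixed $\mathcal X$ and $T\to\infty$. The $o(1)$ terms in Theorem 1 and Corollary 2 are uniform over regularizers.

**Theorem 1** *Let $\mathcal X$ be a market.*

*(a) If $\mathcal X$ is a tree market, FTRL with any barrier is a universal portfolio. Its regret is at most $\frac{d-1}{2}\ln T+O(1)$ for every fixed barrier with $\sum_x\lambda_x\le\frac12$.*

*(b) Otherwise, FTRL with any regularizer has worst-case regret at least $(\frac d2-o(1))\ln T$.*

*(c) Every fixed barrier with $\max_x\lambda_x\le\frac12$ gives regret at most $\frac{k-1}{2}\ln T+O(1)$. In convex general position, every regularizer has worst-case regret at least $(\frac{k-1}{2}-o(1))\ln T$.*

So outside tree markets, FTRL can end up poorer than a universal portfolio by a factor $T^{1/2-o(1)}$. For example, adding the outcome $(1,2)$ to binary source coding doubles the best leading constant for FTRL and leaves the minimax constant unchanged. On the simplex the criterion is explicit.

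**Corollary 2** *A market containing $e_1,\dots,e_d$ is a tree market if and only if its outcomes are multiples of indicators of sets that are pairwise nested or disjoint. In that case log barrier FTRL is the Dirichlet$(\lambda)$ universal portfolio. For $\mathcal X=\{0,1\}^d\setminus\{0,\mathbf 1\}$, every regularizer has worst-case regret at least $(\frac{k-d}{2}-o(1))\ln T$.*

Table 1: Coefficient of $\ln T$ in the worst-case regret. The minimax coefficient is always $(d-1)/2$.

| Market | FTRL with the best regularizer | Reference |
|---|---|---|
| Source coding | $(d-1)/2$ | Cover and Ordentlich (1996); Van Erven et al. (2020) |
| $k$ outcomes, on the simplex | $O(k)$ | Van Erven et al. (2020) |
| Tree | $(d-1)/2$ | Theorem 1(a) |
| Not a tree | between $d/2$ and $(k-1)/2$ | Theorem 1(b, c) |
| Convex general position | $(k-1)/2$ | Theorem 1(c) |

The lower bounds drive the learner towards the boundary, but trees remain the dividing line away from it. Call an infinite sequence *interior* if, from some round on, the frequencies of all outcomes and all weights of the best portfolio in the simplex so far stay bounded away from zero.

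**Theorem 3** *Let $\mathcal X$ be any market, and restrict learner and comparator to the simplex. Let $R$ be independent of $T$, bounded below, continuously differentiable in the relative interior, and such that FTRL has finite losses.*

*(a) In a tree market, the regret is $(\frac{d-1}{2}+o(1))\ln T$ on every interior sequence.*

*(b) Otherwise there are $\varepsilon>0$ and two interior sequences, none depending on $R$, with regrets $(\frac{d-1}{2}\pm\varepsilon+o(1))\ln T$. For infinitely many $T$, their first $T$ rounds are permutations of each other.*

The wealth of a universal portfolio ignores the order of the rounds, so in case (b) no prior reproduces FTRL. This already happens for cash and one stock with three possible nonzero price changes, not all of the same sign, however small they are.

The closest work is that of Zimmert et al. (2022), from whom we take the plan of alternately steering the iterate and collecting stability terms. Their market is designed to defeat the log barrier, whereas our market is given and our regularizer is arbitrary. Grünwald and de Rooij (2005) and Grünwald and Kotłowski (2010) show that plug-in codes miss the optimal constant in misspecified one-parameter exponential families. There the cause is a mismatch between Hessian and squared gradient, which is absent here because $\nabla^2f_t=\nabla f_t\nabla f_t^\top$. Bartlett et al. (2013) give a classification in a similar spirit for sequential normalized maximum likelihood.

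Our trees are known in game theory as treeplexes (Hoda et al., 2010), and the closed form behind Theorem 1(a) is standard (see Duarte et al., 2021, Proposition 11). Our contribution is the converse, the gap and the matching constants.

## 2. Technical Discussion

Rescaling an outcome affects neither FTRL nor the regret, so we assume $\sum_xx=\mathbf 1$. Then $w\mapsto p=(w^\top x)_x$ identifies $\mathcal W$ with the polytope $\mathcal P$ of probability vectors in a $d$-dimensional subspace $L\subseteq\mathbb R^{\mathcal X}$. This polytope has dimension $r=d-1$ and contains a strictly positive point $p^\circ$. Let $V=\{h\in L:\sum_xh_x=0\}$.

For a face $F$, let $\operatorname{supp}F$ be the set of coordinates that do not vanish identically on $F$. Then $F$ consists of all points of $\mathcal P$ supported in $\operatorname{supp}F$. Logarithms, inequalities, quotients and the product $\circ$ act coordinatewise, and $|n|=\sum_xn_x$.

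The minimax regret on every market is $\frac r2\ln T+O(1)$. For the upper bound, triangulate $\mathcal W$ and mix the Dirichlet$(\frac12)$ priors on the pieces. The lower bound is the minimax redundancy of a smooth $r$-parameter family (Clarke and Barron, 1994), since every strategy defines a distribution on $\mathcal X^T$.

Let $n_t$ count the outcomes of the first $t$ rounds. Normalize $\min R=0$, and put

$$\Psi(n)=\max_{p\in\mathcal P}n^\top\ln p,\qquad \Psi_R(n)=\max_{p\in\mathcal P}\{n^\top\ln p-R(p)\}.$$

We call a maximizer in $\Psi(n)$ a *leader*. Its optimality condition $\sum_xn_xp^\circ_x/p_x\le|n|$ implies

$$p_x\ge p^\circ_x\,n_x/|n|.\tag{2}$$

The point $p_t$ played by FTRL attains $\Psi_R(n_{t-1})$, so

$$\Psi_R(n)\ge\Psi_R(n_{t-1})+(n-n_{t-1})^\top\ln p_t\quad\text{for all count vectors }n.\tag{3}$$

In particular, $\delta_t=\Psi_R(n_t)-\Psi_R(n_{t-1})-\ln p_{t,x_t}$ is nonnegative. Telescoping writes the regret as a sum of nonnegative terms:

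$$\mathrm{Regret}_T=\big(\Psi(n_T)-\Psi_R(n_T)\big)+\sum_{t=1}^T\delta_t.\tag{4}$$

### 2.1. A Sharp Upper Bound via Local Norms

If $n>0$, or $n\ge\lambda$ for the weights $\lambda$ of a barrier, the leader $p(n)$ is unique, positive and smooth in $n$. We have $\partial_x\Psi=\ln p_x$. Differentiating the optimality condition identifies the second derivative with the squared local norm:

$$\sigma_x(n):=\partial_x^2\Psi(n)=\max_{h\in V\setminus\{0\}}\frac{(h_x/p_x)^2}{\sum_yn_y(h_y/p_y)^2},\qquad p=p(n).\tag{5}$$

**Lemma 4** *A barrier with $\max_x\lambda_x\le\frac12$ gives $\mathrm{Regret}_T\le\frac{k-1}{2}\ln T+O(1)$.*

**Proof** For $h\in V$ and $g=h/p$, optimality gives $\sum_yn_yg_y=0$. By Cauchy–Schwarz, $n_x^2g_x^2\le(|n|-n_x)\sum_{y\ne x}n_yg_y^2$, and hence $\sigma_x(n)\le1/n_x-1/|n|$. Moreover, $g_x$ is a convex combination of the $g_y$ with $\lambda_y>0$, so $\sigma_x=O(1)$ on $\{n\ge\lambda\}$.

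Since $\Psi_R(n)=\Psi(n+\lambda)-\Psi(\lambda)$, Taylor's formula gives

$$\delta_t=\int_0^1(1-u)\,\sigma_{x_t}(n_{t-1}+\lambda+ue_{x_t})\,du.$$

Use $\sigma_x=O(1)$ at the first occurrence of each outcome and the other bound afterwards. This yields

$$\sum_t\delta_t\le\tfrac12\sum_x\ln(1+n_{T,x})-\tfrac12\ln T+O(1).$$

Let $\hat p$ be a leader for $n_T$, and let $p=(1-\frac1T)\hat p+\frac1Tp^\circ$. Then $n_T^\top\ln p\ge\Psi(n_T)-O(1)$. For $T\ge2$, (2) gives $p_x\ge p_x^\circ(1+n_{T,x})/(2T)$. Therefore

$$\Psi(n_T)-\Psi_R(n_T)\le\sum_x\lambda_x\ln\frac{T+1}{1+n_{T,x}}+O(1).$$

Add the two bounds and use $\lambda_x\le\frac12$. ∎

### 2.2. Tree Markets

**Proof of Theorem 1(a)** The payoff polytope of a subtree is the product of its children's polytopes at a free node, and their join at a race node. Counting dimensions shows that there are $r$ race nodes.

Write $v_0,v_1$ for the children of $v$, and $n(v),\lambda(v)$ for sums over the leaves below $v$. At a race node, $\lambda(v_0)>0$. Otherwise the portfolio with $\theta_v=0$ and all other fractions $\frac12$ would pay nothing on some outcome while paying a positive amount on all outcomes with $\lambda_x>0$, contrary to the definition of a barrier. Likewise $\lambda(v_1)>0$.

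The objective (1) separates over the race nodes, and is minimized at

$$\theta_v=\frac{n_t(v_0)+\lambda(v_0)}{n_t(v)+\lambda(v)}.\tag{6}$$

Give the $\theta_v$ independent Beta$(\lambda(v_0),\lambda(v_1))$ priors. They remain independent under the posterior, with means (6). Each payoff is multi-affine in $\theta$, so the posterior mean of $p$ is the FTRL prediction.

The regret also separates, into $r$ binary source coding regrets over at most $T$ rounds each. If $|\lambda|\le\frac12$, Lemma 4 with $k=2$ bounds each by $\frac12\ln T+O(1)$. ∎

### 2.3. A Lower Bound for Every Regularizer

For $c\in\mathbb R_+^{\mathcal X}$, let $G(c)$ be the face of $\mathcal P$ on which $c^\top p$ is maximal. A nonempty set $A\subseteq\mathcal X$ *starves* an outcome $z$ if some $c$ with support $A$ satisfies

$$A\subseteq\operatorname{supp}G(c),\qquad z\notin\operatorname{supp}G(c).$$

Informally, outcomes from $A$ can persuade the leader to stake nothing on $z$.

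A *chain* of length $m$ consists of pairs $(A_1,z_1),\dots,(A_m,z_m)$ such that $A_i$ starves $z_i$ and $A_i\cup\{z_i\}\subseteq A_{i+1}$. Let $\mu\le k-1$ be the maximal length of a chain.

**Lemma 5** *FTRL has worst-case regret at least $(\frac\mu2-o(1))\ln T$, uniformly over regularizers.*

**Proof** We may assume that the worst-case regret is at most $k\ln T$. The same bound then holds after every earlier round, because some outcome is always at least as likely under the current leader as under the learner. Thus all predictions are positive, and (4) gives

$$0\le\Psi(n)-\Psi_R(n)\le k\ln T\quad\text{for all count vectors with }|n|\le T.\tag{7}$$

From now on we use only (3), (4) and (7).

*Integer weights.* Suppose that $A$ starves $z$ by means of $c$. Take $\bar p$ in the relative interior of $G(c)$, and put $a=c\circ\bar p$. The gradient of $a^\top\ln p$ at $\bar p$ is $c$, so $\bar p$ is a leader for $a$.

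By strict concavity, the $A$-coordinates of the leader are unique and continuous in $a$, as long as $a$ has support $A$. For a nearby rational $a$, the gradient $c'$ at a leader is therefore close to $c$. Since $\mathcal P$ has finitely many vertices, this forces $G(c')\subseteq G(c)$.

After scaling, we obtain an integer vector $a$ with support $A$, a leader $\bar p$ with $\bar p_z=0$, and $\gamma>0$ such that

$$\Psi(a)-a^\top\ln p\ge c'^\top(\bar p-p)\ge\gamma p_z\qquad(p\in\mathcal P).\tag{8}$$

The first inequality is concavity. The second is checked at the vertices.

*The sequence.* Choose such vectors $a_i$ along a chain of length $\mu$, scaled so that $a_{i+1}\ge2a_i+e_{z_i}$. Put

$$N=\lfloor T/(3|a_\mu|+1)\rfloor,\qquad j_0=\lceil\ln^2N\rceil,\qquad J=\lfloor N/\ln N\rfloor.$$

In stage $i$, we raise the counts to $s_ia_i$ for an integer $s_i\in[N,2N]$, and then play $z_i$ for $J$ rounds. Every choice of the $s_i$ is feasible within $T$ rounds. By (4), it suffices to choose each $s_i$ so that its run contributes $(\frac12-o(1))\ln N$ to $\sum_t\delta_t$.

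Fix a stage, drop the index $i$, and write $\psi(s,j)=\Psi_R(sa+je_z)$.

*The shape of $\psi$.* Let $\rho(y)=\min\{\Psi(a)-a^\top\ln p:p\in\mathcal P,\ p_z=y\}$. This function is convex, finite near $0$, and zero at $0$. By (8), its right derivative $\kappa$ at $0$ is positive. Thus $\rho(y)\ge\kappa y$, with $\rho(y)\sim\kappa y$ as $y\to0$. As $j/s\to0$, it follows that

$$\Psi(sa+je_z)=s\Psi(a)+\max_y\{j\ln y-s\rho(y)\}=s\Psi(a)+j\ln\frac{j}{\kappa s}-j+o(j).$$

Together with (7), this gives, for integers $N\le s\le3N$ and $j_0\le j\le J$,

$$\psi(s,j)=s\Psi(a)+j\ln(j/\kappa)-j-j\ln s+E(s,j),\qquad|E(s,j)|\le\eta j.\tag{9}$$

Here $\eta=\eta(N)\to0$ does not depend on $R$, and we may take $\eta\ge1/\ln N$.

*One round.* Let $p$ be played at counts $sa+je_z$, where $j_0\le j<J$, and put $\ell_j=\lfloor N/j\rfloor$. Two applications of (3) give

$$\psi(s+\ell_j,j+1)\ge\psi(s,j)+\ell_j\,a^\top\ln p+\ln p_z,\qquad a^\top\ln p\ge\psi(s,j)-\psi(s-1,j).$$

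So the term $\delta_t$ of this round is at least

$$D\psi(s,j):=\ell_j\big[\psi(s,j)-\psi(s-1,j)\big]-\big[\psi(s+\ell_j,j+1)-\psi(s,j+1)\big].$$

The operator $D$ is linear, and it annihilates the first three terms of (9).

*Averaging.* Let $M=\lceil\eta^{1/4}N\rceil$ and $S=N+\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent and uniform on $\{1,\dots,M\}$. Then $j\ell_j/S\to1$ uniformly. The term $-j\ln s$ of (9) contributes

$$(j+1)\ln\Big(1+\frac{\ell_j}{S}\Big)-j\ell_j\ln\frac S{S-1}\ \ge\ \frac{\ell_j}S-\frac{(j+1)\ell_j^2}{2S^2}-\frac{j\ell_j}{S(S-1)}=\frac{\frac12-o(1)}j .$$

These contributions sum to $(\frac12-o(1))\ln N$.

For the error term, put $\bar E_j(i)=\mathbb E\,E(S+i,j)$. Telescoping over $\xi_1$ and $\xi_2$ bounds the first differences of $\bar E_j$ by $2\eta j/M$ and its second differences by $4\eta j/M^2$. With $g_j=\bar E_j(0)-\bar E_j(-1)$, we get

$$\mathbb E\,DE(S,j)=\ell_j(g_j-g_{j+1})+O(\eta j\ell_j^2/M^2).$$

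The remainders sum to $O(\sqrt\eta\ln N)$. Since $\ell_j$ is nonincreasing, summation by parts bounds the sum of the first terms in absolute value by

$$\frac{2\eta}M\Big(j_0\ell_{j_0}+J\ell_{J-1}+\sum_{j_0<j<J}j(\ell_{j-1}-\ell_j)\Big)=O\Big(\frac{\eta N\ln N}M\Big)=o(\ln N).$$

Hence some value $s$ of $S$ has $\sum_jD\psi(s,j)\ge(\frac12-o(1))\ln N$, as required. ∎

### 2.4. Short Chains Force a Tree

The support of a nonempty face $F$ starves every outcome outside it, because its indicator $c$ has $G(c)=F$. Passing repeatedly to a face of one dimension more gives the following rule.

> **Extension rule.** A chain that lies inside $\operatorname{supp}F$ can be lengthened by $r-\dim F$.

Starting from a vertex, we find $\mu\ge r$. Theorem 1(b) follows from Lemma 5 and the next lemma.

**Lemma 6** *If $\mu=r$, then $\mathcal X$ is a tree market.*

**Proof** *Step 1: each coordinate takes just one nonzero value at the vertices.* Suppose that a vertex $u$ has $0<u_x<o_x:=\max_{\mathcal P}p_x$. Then $u\notin G(e_x)$, so some $z\in\operatorname{supp}u$ lies outside $\operatorname{supp}G(e_x)$. Thus $\{x\}$ starves $z$. The extension rule with $F=\{u\}$ gives $\mu\ge r+1$, a contradiction.

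Divide each coordinate $x$ by $o_x$, which does not affect starving. The vertices become $0/1$ vectors, which we identify with subsets of $\mathcal X$. Every vertex $u$ has $\sum_{x\in u}o_x=1$, so no vertex contains another. Define a graph $\Gamma$ on $\mathcal X$ by joining two distinct outcomes when some vertex contains both.

*Step 2: if $uv$ is an edge of $\mathcal P$, then no $x\in u\setminus v$ is joined to any $y\in v\setminus u$.* Suppose otherwise, and consider

$$c_\tau^\top p=\sum_{x'\in u}o_{x'}p_{x'}+\tau(p_x+p_y),\qquad\tau\ge0.$$

Its value at $u$ is $1+\tau$. At any other vertex the first sum is below $1$, so only vertices containing both $x$ and $y$ can catch up with $u$. Such a vertex exists by assumption. Let $\tau>0$ be the first value at which a tie occurs.

Then $G(c_\tau)$ contains $u$ and a vertex containing $y$, but it does not contain $v$. So $u\cup\{y\}$, the support of $c_\tau$, starves some $z\in v$. The chain $(u,y),(u\cup\{y\},z)$ lies in the support of an edge. It extends to length $r+1$, again a contradiction.

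*Step 3: the vertices of $\mathcal P$ are the maximal cliques of $\Gamma$.* Let $u$ be a vertex, with neighbours $v_1,v_2,\dots$ in $\mathcal P$. Step 2 and the definition of $\Gamma$ give

$$y\in v_j\setminus u\quad\Longrightarrow\quad u\cap v_j=\{x\in u:x\text{ is joined to }y\}.\tag{10}$$

A polytope lies in the cone spanned by its edges at a vertex. So every vertex $u'$ can be written as

$$u'=u+\sum_j\alpha_j(v_j-u),\quad\alpha_j\ge0,\qquad\text{and then}\quad\sum_{j:\,y\in v_j}\alpha_j=1\ \text{ for }y\in u'\setminus u.\tag{11}$$

Every outcome belongs to some vertex, so every $y\notin u$ belongs to some $v_j$. If $C\subseteq u$ and $C\cup\{y\}$ is a clique, (10) shows that this $v_j$ contains $C\cup\{y\}$. By induction, every clique lies in a vertex. The claim follows because the vertices are cliques and none contains another.

*Step 4: $\Gamma$ has no induced path $x,x',y,y'$.* Given one, take vertices $u\supseteq\{x,x'\}$ and $u'\supseteq\{y,y'\}$. Neither $y$ nor $y'$ is joined to $x$, so neither lies in $u$.

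By (10), a neighbour $v_j$ containing $y$ contains $x'$ and omits $x$. A neighbour containing $y'$ omits both. These two families of neighbours are therefore disjoint, and each has total weight $1$ in (11). The $x$-coordinate of (11) now gives $u'_x\le1-2<0$, which is impossible.

*Step 5: building the tree.* Steps 3 and 4 are the two conditions in Gurvich's (1977) characterization of read-once functions, and we conclude in the usual way. By Seinsche (1974), a graph with at least two nodes and no induced four-node path is disconnected or has a disconnected complement.

In the first case, $\Gamma$ splits into two parts, and its maximal cliques are those of either part. Their convex hull is the join of the two hulls, which gives a race node. In the second case, the maximal cliques are the unions of one from each part. Their convex hull is the product, which gives a free node. Recursing on the parts produces a tree with odds $o_x$. ∎

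**Proof of Theorem 1(c)** By Lemmas 4 and 5, it remains to show that $\mu=k-1$ in convex general position.

Take any outcome $x_1$ and a vertex $u$ maximizing $p_{x_1}$. By general position, exactly $d-1$ outcomes $x_2,\dots,x_d$ vanish at $u$, and their returns are local coordinates there. Linear programming duality gives $\mathbf 1=\sum_{i\le d}b_ix_i$ with $b\ge0$, and general position forces $b>0$. Order the other outcomes arbitrarily. We claim that $A_j=\{x_1,\dots,x_j\}$ starves $x_{j+1}$ for every $j<k$.

For $j<d$, put weights $b_1,\dots,b_j$ on $A_j$. Then $G(c)$ is the face $p_{x_{j+1}}=\dots=p_{x_d}=0$. Near $u$, this face contains points that are positive on $A_j$.

For $j\ge d$ and small $\tau>0$, the vector $\mathbf 1-\tau(x_{d+1}+\dots+x_{j+1})$ is a positive combination of $x_1,\dots,x_d$. So some $c$ with support $A_j$ satisfies $c^\top p=1-\tau p_{x_{j+1}}$. It remains to find a portfolio that pays nothing on $x_{j+1}$ and a positive amount on all of $A_j$.

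By Farkas' lemma, some $w$ has a negative return on $x_{j+1}$ and nonnegative returns on the other outcomes. Adding a suitable positive multiple of $\mathbf 1$ and normalizing gives the required portfolio. ∎

**Proof of Corollary 2** In a tree market, Theorem 1(a) and Lemma 5 give $\mu=r$, so Steps 1 and 2 apply. The vertices of $\mathcal W$ are the $e_i$. By Step 1, every outcome is a multiple of an indicator. If two supports $I,I'$ were neither nested nor disjoint, Step 2 would fail on the edge between an asset in $I\setminus I'$ and an asset in $I'\setminus I$.

Conversely, suppose that the supports are nested or disjoint. Starting from the set of all assets, use race nodes to divide the stake on a set among the maximal supports strictly inside it. Attach the outcome belonging to that set, if there is one, by a free node. This realizes the market as a tree. By the aggregation property of the Dirichlet distribution, the Beta priors of Section 2.2 together form the Dirichlet$(\lambda)$ prior.

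For the last claim, take $x_i=\mathbf 1-e_i$ for $i\le d$, and order the other outcomes by decreasing support size. The argument for $j\ge d$ above applies, with the uniform portfolio outside the support of $x_{j+1}$. Hence $\mu\ge k-d$. ∎

### 2.5. Cycles in the Interior

**Proof of Theorem 3** *Removing the regularizer.* Fix an interior sequence and let $t$ be large. Let $\hat w_t$ be the best portfolio for the first $t-1$ rounds, and let $H_t$ be the Hessian of their total loss at $\hat w_t$. Derivatives are taken within the simplex. Since $\hat w_t$ is interior, it corresponds to $p(n_{t-1})$.

The total loss is $\Omega(t)$-strongly convex and $R$ is bounded below, so $w_t-\hat w_t\to0$. The first-order conditions then give

$$w_t-\hat w_t=-H_t^{-1}\nabla R(\hat w_t)+o(1/t),\qquad\hat w_{t+1}-\hat w_t=-H_t^{-1}\nabla f_t(\hat w_t)+O(t^{-2}).$$

By symmetry of $H_t$, it follows that $f_t(w_t)-f_t(\hat w_t)=R(\hat w_{t+1})-R(\hat w_t)+o(1/t)$. Taylor's formula gives $f_t(\hat w_t)=\Psi(n_{t-1})-\Psi(n_t)+\frac12\sigma_{x_t}(n_{t-1})+O(t^{-2})$. Summing from a large fixed $t_0$, we obtain

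$$\mathrm{Regret}_T=\frac12\sum_{t=t_0}^T\sigma_{x_t}(n_{t-1})+o(\ln T).\tag{12}$$

Each $\sigma_x$ is homogeneous of degree $-1$, so its gradient is $O(t^{-2})$ along the sequence. Up to $O(1)$, the sum in (12) is thus the integral of $\omega=\sum_x\sigma_x\,dn_x$ along the path of the counts.

*Part (a).* The leader is given by (6) with $\lambda=0$. Differentiating $\ln p_x$ shows that $\omega=d\Theta$, where

$$\Theta(n)=\sum_{\text{race nodes }v}\ln\frac{n(v_0)n(v_1)}{n(v)}.$$

On an interior sequence, $\Theta(n_T)=r\ln T+O(1)$.

*Coordinates for part (b).* Let $q>0$ be orthogonal to $V$, and let $p>0$ belong to $L$. The leader for $n=q\circ p$ is $p/|p|$. Conversely, every $n>0$ has this form, with $p=p(n)$.

Let $U(q,p)$ be the log-determinant of the quadratic form $h\mapsto\sum_xq_xh_x^2/p_x$ in a fixed basis of $V$. By (5),

$$dU=\sum_xn_x\sigma_x\,(d\ln q_x-d\ln p_x),\qquad\omega=\sum_xn_x\sigma_x\,(d\ln q_x+d\ln p_x).\tag{13}$$

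So $\omega=dU$ when only $q$ moves, and $\omega=-dU$ when only $p$ moves. Multiplying $q$ by $K$ adds $r\ln K$ to $U$, and multiplying $p$ by $K$ subtracts it. Define

$$\Delta=U(q',p)+U(q,p')-U(q,p)-U(q',p').$$

*Outside tree markets, $\Delta\ne0$ for some $q,q'$ and some $p,p'$ from the interior of the simplex.* Otherwise $\Delta$ vanishes for all positive $p,p'\in\mathcal P$, by analyticity. Then $U(q,p)=U_1(q)+U_2(p)$. By (13), the function $\Theta(n)=U_1(n/p(n))-U_2(p(n))$ satisfies

$$\partial_x\Theta=\sigma_x=\partial_x\ln p_x\ge0,\qquad\Theta(Kn)=\Theta(n)+r\ln K.$$

By Lemma 6 there is a chain of length $r+1$. With its vectors $a_i$ from the proof of Lemma 5 and a large constant $C$, consider the points

$$\mathbf 1\le\mathbf 1+Na_1\le\mathbf 1+Na_1+Ne_{z_1}\le\mathbf 1+Na_2\le\dots\le CN\mathbf 1.$$

Along them, $\Theta$ increases by $r\ln(CN)$ in total. The step that adds $Ne_{z_i}$ increases $\Theta$ exactly as much as it increases $\ln p_{z_i}$.

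After that step, $p_{z_i}=\Omega(1)$ by (2). Before it, (8) gives

$$N\gamma\,p_{z_i}\le N\Psi(a_i)-\Psi(\mathbf 1+Na_i)=O(\ln N),$$

where the last bound follows by testing the point $(1-\frac1N)\bar p+\frac1Np^\circ$. These $r+1$ steps therefore increase $\Theta$ by at least $(r+1-o(1))\ln N$, a contradiction.

*The two sequences.* Fix $q,q',p,p'$ as above with $\Delta\ne0$, and consider the two routes

$$(q,p)\to(Kq',p)\to(Kq',Kp')\to(K^2q,Kp')\to(K^2q,K^2p),$$

$$(q,p)\to(q,Kp')\to(Kq',Kp')\to(Kq',K^2p)\to(K^2q,K^2p).$$

For large $K$, each leg is a line segment in count space along which all counts strictly increase. The leader stays on the segment between $p$ and $p'$. Both routes multiply the counts by $K^4$. By (13), the integrals of $\omega$ along them are $4r\ln K+2\Delta$ and $4r\ln K-2\Delta$.

For each route, start with the segment from $0$ to $q\circ p$, and then repeat the route indefinitely at successive scales. Play $x$ whenever coordinate $x$ reaches a positive integer. The resulting sequences are interior, and their counts agree at the end of each repetition.

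The counts stay within $O(1)$ of the paths, and every outcome recurs with bounded gaps. So the sum in (12) differs from the integral along the path by $O(1)$. There are $\ln T/(4\ln K)+O(1)$ repetitions in $T$ rounds, which proves (b) with $\varepsilon=|\Delta|/(4\ln K)$. ∎

For a general non-tree market, the best leading constant for FTRL lies between $\mu/2$ and $(k-1)/2$. We leave its exact value open when these differ.
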